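# Dimension-free approximation of quantile and chance constraints with nonnegative data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the constraint $y\ge Q_k(Ax)$, where $Q_k$ is the $k$-th largest component, $A$ is a nonnegative $n\times m$ matrix and $x\in[0,1]^m$. We also study chance-constrained packing linear programs in $m$ variables, where at most $k-1$ of $n$ scenarios may be violated.

For every integer $t\ge1$, we approximate these programs within a factor $\lceil 4^{1+(k-1)/t}\rceil$, in time $m^{3t}$ times a fixed polynomial. The same method separates over the whole convex hull of the quantile constraint, up to scaling $x$ by this factor. The factor depends neither on the dimension nor on the number of scenarios, and can be brought down to $(1+\varepsilon)^{k-1}$ in polynomial time for every fixed $\varepsilon>0$.

Under the Gap Exponential Time Hypothesis, this trade-off between time and accuracy is optimal up to constant factors in the exponents.

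## 1 Introduction

The maintenance planning problem of the ROADEF 2020 challenge penalizes a quantile of the risk over a finite set of scenarios. Gouvine [1] reduces it to repeated copies of the non-convex constraint $y\ge Q_k(Ax)$, where the risks $A$ are nonnegative and $k$ is much smaller than the number $n$ of scenarios. That work introduces two families of cutting planes, proves that the second is NP-hard to separate, and falls back on a heuristic that picks one set of scenarios per column of $A$. It closes by suggesting that stronger inequalities exist.

This raises a question that goes beyond any particular family: how much of the convex hull of the constraint can an efficient algorithm reach?

The same question arises for chance-constrained programs in which $r=k-1$ scenarios may be violated (see [2] for a survey). Exact methods enumerate the violated scenarios or the bases of the linear program [3], so their exponent grows with $r$ or with the dimension. Valid inequalities have been studied extensively [4, 5, 6, 7]. For covering constraints, a factor $r+1$ is achievable in polynomial time [8]. For packing constraints, which is the form that a limit on risk takes, we know of no earlier polynomial-time guarantee that depends on $r$ alone.

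One special case of packing is well understood: the densest $r$-subhypergraph problem. It has a trivial $2^r$-approximation, and Manurangsi, Rubinstein and Schramm [9] rule out a factor $2^{o(r)}$ under their Strongish Planted Clique Hypothesis.

In this paper, we determine the trade-off for nonnegative data and continuous variables, with a lower bound that assumes the Gap Exponential Time Hypothesis (Gap-ETH). After stating the problem in Section 2 and its linear subproblems in Section 3, we show in Section 4 that the inequalities of [1], and all quantile cuts, lose an unbounded factor already for $k=2$. Section 5 contains our main result: a factor $\lceil4^{1+r/t}\rceil$ for optimization and for separation, in time $m^{3t}$ times a fixed polynomial. Section 6 shows that, for packing programs with positive right-hand sides, the loss can be moved from the objective to the number of violated scenarios. Finally, Section 7 proves under Gap-ETH that a running time of exponent $t$ forces a factor $2^{\Omega(r/t)}$, as soon as $r/t$ exceeds a constant.

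The algorithms allow several rows per scenario and unequal probabilities, so they apply to every joint chance-constrained packing linear program with finitely many scenarios and a bounded domain.

## 2 Problem statement

The variables are $x\in\mathbb R_+^m$ and $y\in\mathbb R_+$. For $i\in\{0,\dots,n\}$ we are given a system

$$A^ix\le b^i+d^iy, \tag{1}$$

where the matrix $A^i$ and the vectors $b^i,d^i$ are rational and nonnegative. System $0$ must always hold. We assume that $d^0=0$ and that $A^0$ has no zero column, so that $x$ is bounded.

Systems $1,\dots,n$ are the *scenarios*, and each has a rational probability. A set of scenarios is *admissible* if its total probability is at most a given tolerance. Subsets of an admissible set are admissible, and we write $r$ for the largest size of an admissible set.

Let $F(S)$ be the set of $(x,y)\ge0$ that satisfy (1) for every $i\notin S$. Throughout, the notation $i\notin S$ includes $i=0$. The feasible set is

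$$F=\bigcup_{S\text{ admissible}}F(S).$$

It is preserved by increasing $y$ and by decreasing coordinates of $x$ towards zero. All the $F(S)$ have the nonnegative $y$-axis as recession cone, so $\operatorname{conv}F$ is a polyhedron. We write $N$ for the encoding length of the input.

Two cases are of interest.

* **The quantile set.** System $0$ is $x\le \mathbf 1$. Scenario $i$ is $a_i^\top x\le y$, where $a_i$ is a row of $A$, and any $r=k-1$ scenarios may be violated. Then $F=\{(x,y):x\in[0,1]^m,\ y\ge Q_k(Ax)\}$.
* **Packing programs.** All $d^i$ are zero, $y$ plays no role, and we maximize $c^\top x$ over $F$ for a given $c\ge0$. An algorithm has *factor $\rho$* if it returns a feasible point of value at least $\mathrm{OPT}/\rho$.

An algorithm *separates within a factor $\rho$* if, given a rational point $(\bar x,\bar y)\ge0$, it does one of two things. Either it returns an inequality valid for $F$ and violated by the point, or it correctly asserts that

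$$(\bar x/\rho,\ \bar y)\in\operatorname{conv}F. \tag{2}$$

For $\rho=1$ this is exact separation. In general, (2) implies that $(\bar x,\rho\bar y)$ satisfies every valid inequality of the form $y\ge c^\top x$.

## 3 Linear programming model

Fix $c\ge0$ and let $C=\{j:c_j>0\}$. Once a set $S$ of scenarios is discarded, the problem becomes linear:

$$v(S)=\max\{c^\top x-y:(x,y)\in F(S)\}. \tag{3}$$

This program is feasible and bounded. An optimal dual solution consists of vectors $\lambda^i\ge0$, for $i\notin S$, such that

$$\sum_{i\notin S}(A^i)^\top\lambda^i\ge c,\qquad \sum_{i\notin S}\lambda^i\cdot d^i\le1,\qquad\sum_{i\notin S}\lambda^i\cdot b^i=v(S). \tag{4}$$

We compute it with a fixed deterministic algorithm, so that the same set $S$ always yields the same multipliers. The analysis in Section 5 relies on this.

The multipliers tell us which systems hold back each column. For $j\in C$ and $i\notin S$, the *share* of system $i$ in column $j$ is

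$$\pi^S_{ij}=\frac{\big((A^i)^\top\lambda^i\big)_j}{\sum_{i'\notin S}\big((A^{i'})^\top\lambda^{i'}\big)_j}. \tag{5}$$

We set $\pi_{ij}^S=0$ for $i\in S$. The shares of a column are nonnegative and sum to $1$.

**Property 3.1.** If $S\subseteq R$ and $(x,y)\in F(R)$, then

$$\sum_{j\in C}c_jx_j\sum_{i\notin R}\pi^S_{ij}\le v(S)+y .$$

*Proof.* By (4), the denominator in (5) is at least $c_j$. The left-hand side is therefore at most

$$\sum_{i\notin R}\lambda^i\cdot A^ix\ \le\ \sum_{i\notin R}\lambda^i\cdot(b^i+d^iy)\ \le\ \sum_{i\notin S}\lambda^i\cdot(b^i+d^iy)\ \le\ v(S)+y .\qquad\square$$

## 4 Polyhedral analysis

We first check that the usual inequalities for the quantile set do not give a factor depending on $k$ alone. For a set $\mathcal P$ of at least $k$ rows, consider three families.

The *quantile cuts* [4, 5] are the inequalities valid for $\{(x,y):x\in[0,1]^m,\ y\ge\min_{i\in\mathcal P}a_i^\top x\}$. It suffices to take $|\mathcal P|=k$. They include the second family of [1], and hence its subset constraints and strengthened no-good constraints.

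The *box inequalities* are the first family of [1]. With $u_i=\sum_ja_{ij}$ and $U>0$, they read

$$y\ge\frac U{|\mathcal P|-k+1}\Big(\sum_{i\in\mathcal P}\frac{a_i^\top x}{\max(U,u_i)}-k+1\Big).$$

The *averaging inequalities*, of the kind used in [7], are

$$(|\mathcal P|-k+1)\,y\ge\sum_j\sigma_j(\mathcal P)\,x_j, \tag{6}$$

where $\sigma_j(\mathcal P)$ is the sum of the $|\mathcal P|-k+1$ smallest entries of column $j$ within $\mathcal P$. They follow by adding up $|\mathcal P|-k+1$ rows of $\mathcal P$ whose value is at most $y$.

**Property 4.1.** For all $k\ge2$ and $g\ge1$, there are a 0/1 matrix with $m=g^2$ columns and a point $(\bar x,\bar y)$ that satisfies all three families, but for which (2) requires $\rho\ge\sqrt m/k$.

*Proof.* Split the columns into $g$ classes of size $g$. Each class has a shared row, with ones on the columns of the class. Each column also has $k-1$ private rows, with a single one. Thus $n=g+(k-1)g^2\ge m$, and every column has exactly $k$ ones. Let $\bar x=\mathbf 1/n$ and $\bar y=1/n$.

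For a quantile cut with $|\mathcal P|=k$, at most one column has $\min_{i\in\mathcal P}a_{ij}=1$. The cut holds at the origin and at the points $(e_j,\min_{i\in\mathcal P}a_{ij})$. Giving weight $1/n$ to each of the latter shows that it holds at some $(\bar x,y')$ with $y'\le1/n$, and hence at $(\bar x,\bar y)$.

For a box inequality, $a_i^\top\bar x/u_i=1/n$ for every row, so the right-hand side is nonpositive.

For (6), $\sigma_j(\mathcal P)$ is $1$ if $\mathcal P$ contains all $k$ rows of column $j$, and $0$ otherwise. If there are $s\ge1$ such columns, then $|\mathcal P|\ge s(k-1)+1$. So $|\mathcal P|-k+1\ge s$, and (6) holds.

On the other hand, every $(x,y)\in F$ has $x_j\le y$ for all $j$. At most $k-1$ shared rows exceed $y$, and each of them is at most $gy$. Hence $\sum_jx_j\le kgy$ is valid, and (2) forces $g^2/\rho\le kg$. $\square$

A factor $m$ is easy to obtain in the general model. We will use it when $r$ is large.

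**Property 4.2.** Given $c\ge0$, one can find in polynomial time a point $(\hat x,\hat y)\in F$ such that, with $V=c^\top\hat x-\hat y\ge 0$, the inequality $c^\top x\le m(V+y)$ is valid for $F$.

*Proof.* For each $j$, maximize $c_jx_j-y$ over the points of $F$ whose other $x$-coordinates vanish. These points form a union of polyhedra in the $(x_j,y)$-plane, so an optimum lies at the intersection of two constraint lines, axes included. We enumerate these intersections and keep the best feasible one over all $j$.

If $(x,y)\in F$, then $(x_je_j,y)\in F$, so $c_jx_j\le V+y$. Summing over $j$ gives the claim. $\square$

## 5 Constraint generation method

Like the heuristic of [1], our method chooses scenarios by looking at columns. It differs in two ways: scenarios are ranked by their shares, which are recomputed after each removal, and columns are considered $t$ at a time. We write

$$\rho_t=\big\lceil4^{1+r/t}\big\rceil .$$

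**Theorem 5.1.** In the model of Section 2, given $c\ge0$ and an integer $t\ge1$, a deterministic algorithm finds in time $m^{3t}N^{O(1)}$ a point $(\hat x,\hat y)\in F$ such that, with $V=c^\top\hat x-\hat y$, the following inequality is valid for $F$:

$$c^\top x\le\rho_t\,(V+y). \tag{7}$$

For a packing program, taking $y=0$ shows that the algorithm has factor $\rho_t$. For the quantile set, (7) is the cutting plane $y\ge c^\top x/\rho_t-V$.

The main step is Algorithm 1. It takes a tuple $J=(j_1,\dots,j_t)\in C^t$, with repetitions allowed, and an integer $h\ge2$. This section only needs $h=2$.

**Algorithm 1** Scenario search for a tuple $J$, started with EXPLORE($\emptyset$)

```
function EXPLORE(S)
    solve the linear program for S and record an optimal vertex
    for each i in {0,...,n} \ S:
        w_i <- average share of system i in the columns j_1,...,j_t
    sort {0,...,n} \ S by nonincreasing w_i
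    for s = 1,...,r - |S|:
        for each set D of s scenarios among the first h*s indices:
            if S ∪ D is admissible:
                EXPLORE(S ∪ D)
```

We call $S$ *visited* if EXPLORE($S$) is executed. The search may never visit the set $R$ discarded by a given solution. It does, however, visit a subset of $R$ at which the columns of $J$ are mostly held back by systems outside $R$.

**Property 5.2.** Algorithm 1 examines at most $(6h)^r$ sets. For every admissible $R$, it visits a set $S\subseteq R$ such that

$$\frac1t\sum_{\ell=1}^t\ \sum_{i\notin R}\pi^S_{ij_\ell}>1-\frac1h. \tag{8}$$

*Proof.* A call considers at most $\binom{hs}s\le(3h)^s$ sets $D$ of size $s$. By induction on $u=r-|S|$, the number of sets examined from $S$ onwards, including $S$, is at most

$$1+\sum_{s=1}^u(3h)^s(6h)^{u-s}=1+(6h)^u-(3h)^u\le(6h)^u .$$

For the second claim, let $S$ be a largest visited subset of $R$. It exists because $\emptyset$ is visited. Let $w_{(1)}\ge w_{(2)}\ge\dots$ be the weights at $S$, followed by a final zero, and let $P_p$ be the set of the first $p$ indices. The weights sum to $1$, so summation by parts gives

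$$\sum_{i\in R\setminus S}w_i-\frac1h=\sum_p\big(w_{(p)}-w_{(p+1)}\big)\Big(|R\cap P_p|-\frac ph\Big). \tag{9}$$

Suppose that $|R\cap P_p|\ge p/h$ for some $p\ge1$. Then $D=R\cap P_p$ is nonempty and lies among the first $h|D|$ indices. The set $S\cup D\subseteq R$ is admissible, so it is visited, which contradicts the choice of $S$.

Every second factor in (9) is therefore negative. The first factors are nonnegative and not all zero, so (9) is negative. This is (8). $\square$

Different tuples stop at different sets, but $R$ has at most $2^r$ subsets. One of them must serve a fraction $2^{-r}$ of the tuples, and therefore a fraction $2^{-O(1+r/t)}$ of the columns. The next property makes this precise.

**Property 5.3.** Let $\mu$ be a probability distribution on a finite set $C$, let $0<\tau<1$, and let $G$ be a family of at most $2^r$ functions $C\to[0,1]$. Suppose that for every $J\in C^t$ some $g\in G$ has average greater than $\tau$ over $J$. Then some $g\in G$ satisfies

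$$\mathbb E_\mu\, g\ge2^{-(1+r/t)/\tau}.$$

*Proof.* Let $\gamma=\max_{g\in G}\mathbb E_\mu g\le1$. Applying the hypothesis to a tuple in the support of $\mu$ shows that $\gamma>0$.

By convexity, $\gamma^{-z}\le1+(1/\gamma-1)z$ for $z\in[0,1]$, so $\mathbb E_\mu\gamma^{-g}\le2$ for every $g\in G$. Draw $j_1,\dots,j_t$ independently from $\mu$. Markov's inequality gives

$$\Pr\Big[\sum_\ell g(j_\ell)>\tau t\Big]\le\gamma^{\tau t}\,\big(\mathbb E_\mu\gamma^{-g}\big)^t\le2^t\gamma^{\tau t}.$$

One of these events always occurs, so $1\le2^{r+t}\gamma^{\tau t}$. $\square$

*Proof of Theorem 5.1.* If $c=0$, return the origin. If $m\le\rho_t$, use Property 4.2.

Otherwise, run Algorithm 1 with $h=2$ for every $J\in C^t$, and return the best recorded vertex. Its value $V\ge0$ is the largest $v(S)$ over all visited sets. Since $m>\rho_t$, we have $4^r<m^t$, so the number of sets examined is at most $12^rm^t\le m^{3t}$.

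To prove (7), take an admissible $R$ and $(x,y)\in F(R)$ with $c^\top x>0$. Let $\mu_j=c_jx_j/c^\top x$ for $j\in C$. For each $S\subseteq R$ visited in any of the runs, let

$$g_S(j)=\sum_{i\notin R}\pi^S_{ij}.$$

The shares depend on $S$ and not on the tuple, so there are at most $2^r$ such functions. By Property 5.2, they satisfy the hypothesis of Property 5.3 with $\tau=1/2$. Combining its conclusion with Property 3.1, some visited $S$ satisfies

$$4^{-(1+r/t)}\le\mathbb E_\mu\, g_S\le\frac{v(S)+y}{c^\top x}\le\frac{V+y}{c^\top x}.\qquad\square$$

To use (7) as a cutting plane, it remains to choose $c$. We follow the standard passage from approximate optimization to approximate separation [10, 11].

**Theorem 5.4.** In the model of Section 2, for every $t\ge1$, one can separate within a factor $\rho_t$ in time $m^{3t}N^{O(1)}$, returning only inequalities of the form (7).

*Proof.* Let $W$ be the set of triples $(c,\beta,\theta)$ such that

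$$c\ge0,\qquad\theta\ge1,\qquad c^\top\bar x/\rho_t-\theta\bar y\ge\beta+1, \tag{10}$$

$$c^\top x-\theta y\le\beta\quad\text{for all }(x,y)\in F. \tag{11}$$

It suffices to impose (11) at the vertices of the sets $F(S)$. So $W$ is a polyhedron described by inequalities of polynomial encoding length.

We claim that $W\neq\emptyset$ if (2) fails for $\rho=\rho_t$. In that case some valid inequality $c^\top x-\theta y\le\beta$ is violated by $(\bar x/\rho_t,\bar y)$, and $\theta\ge0$ because $y$ can be increased freely. Replacing the negative entries of $c$ by zero keeps it violated. It also keeps it valid, because coordinates of $x$ can be set to zero within $F$. A small increase of $\theta$ preserves both properties, and scaling then gives a point of $W$.

For such a polyhedron, the ellipsoid method finds a point or proves emptiness in polynomial time, given a separation oracle [10, Theorem 6.4.1]. We answer a query $(c,\beta,\theta)$ as follows.

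1. If a constraint of (10) fails, return it.
2. Otherwise, apply Theorem 5.1 to $c/\theta$, obtaining $(\hat x,\hat y)$ and $V$. If $\theta V>\beta$, return constraint (11) at $(\hat x,\hat y)$. Its encoding length is polynomial and independent of the query.
3. If $\theta V\le\beta$, stop. By (10), $(c/\theta)^\top\bar x>\rho_t(V+\bar y)$, so we have found a violated inequality (7).

If the method outputs a point of $W$, we submit it as a last query and stop at step 3. If it proves that $W$ is empty, then (2) holds. $\square$

**Corollary 5.5.** For every fixed $\varepsilon>0$, packing programs can be approximated, and $F$ can be separated, within a factor $(1+\varepsilon)^r$ in polynomial time. The exponent of the running time depends only on $\varepsilon$.

*Proof.* Choose $t$ with $4^{3/t}\le1+\varepsilon$. If $r\ge t$, then $\rho_t\le4^{3r/t}\le(1+\varepsilon)^r$. If $r<t$, solve (3) for all of the at most $(n+1)^t$ admissible sets. This gives (7) with factor $1$, and the proof of Theorem 5.4 applies unchanged. $\square$

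## 6 Relaxing the number of violated scenarios

A planner may prefer a nearly optimal value at the price of more violated scenarios. For general linear inequalities, the classical method based on Helly's theorem multiplies their number by about the dimension [12]. For packing programs, Algorithm 1 removes the dependence on the dimension.

**Theorem 6.1.** Fix $0<\varepsilon<1$. For a packing program with positive right-hand sides and $L\ge2$ rows in total, one can find in polynomial time an $x\ge0$ that satisfies system $0$, has value at least $(1-\varepsilon)\mathrm{OPT}$, and violates $O_\varepsilon\big((1+\varepsilon)^r\log L\big)$ scenarios.

The proof uses Algorithm 1 as the subproblem of a multiplicative weights method in the style of [13].

*Proof.* Scale all right-hand sides to $1$, and assume $c\ne0$. If $(1+\varepsilon)^r\ge n$, discard all the scenarios and solve one linear program. We may therefore assume that $r=O_\varepsilon(\log n)$.

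Choose integers $h\ge6/\varepsilon$ and $t$ with $2^{h/t}\le\sqrt{1+\varepsilon}$. Set $\theta=1/h$ and $\gamma=\theta\,2^{-h(1+\lceil r/t\rceil)}$. Suppose first that we know a number $Z$ with $0<Z\le\mathrm{OPT}$.

*The priced subproblem.* Give the rows nonnegative prices with total $(1-3\theta)Z$, and let $\xi^i$ be the price vector of system $i$. We claim that we can find in polynomial time an admissible $S$ and $z\in F(S)$ with

$$c^\top z-\sum_{i\notin S}\xi^i\cdot A^iz\ge\gamma Z. \tag{12}$$

Let $v'(S)$ be the maximum of the left-hand side over $F(S)$. Its optimal multipliers $\lambda^i$ have total $v'(S)$ and satisfy

$$H_j:=\sum_{i\notin S}\big((A^i)^\top(\lambda^i+\xi^i)\big)_j\ge c_j .$$

Define the shares by (5) with $\lambda^i+\xi^i$ in place of $\lambda^i$, and run Algorithm 1 on all tuples. This examines at most $(6h)^rm^t$ sets, a polynomial number. Property 5.2 still holds, since it only uses that the shares of a column are nonnegative and sum to $1$.

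Let $x^*\in F(R)$ be optimal, with $R$ admissible. Call $j\in C$ *cheap* if $\sum_{i\notin R}((A^i)^\top\xi^i)_j\le(1-2\theta)c_j$. Since $\sum_{i\notin R}\xi^i\cdot A^ix^*\le(1-3\theta)Z$, the other columns contribute at most $\frac{1-3\theta}{1-2\theta}Z\le(1-\theta)Z$ to $c^\top x^*$. So the cheap columns contribute at least $\theta Z$.

For each visited $S\subseteq R$, let

$$g_S(j)=\frac1{H_j}\sum_{i\notin R}\big((A^i)^\top\lambda^i\big)_j .$$

For a cheap column, $g_S(j)\ge\sum_{i\notin R}\pi^S_{ij}-(1-2\theta)$. By (8), every tuple of cheap columns therefore has average greater than $\theta$ for some $g_S$. Apply Property 5.3 to the cheap columns, with $\tau=\theta$ and $\mu_j$ proportional to $c_jx_j^*$. For some visited $S$,

$$\gamma Z\le\sum_{j\text{ cheap}}c_jx_j^*g_S(j)\le\sum_{i\notin R}\lambda^i\cdot A^ix^*\le v'(S),$$

which proves the claim.

*The main loop.* Give each row $a$ a weight $u_a=1$. In each round, take prices proportional to the weights and obtain $(S,z)$ satisfying (12). For each row of a system outside $S$, multiply $u_a$ by $1+\theta a^\top z$. Let $\hat z$ be the sum of the vectors $z$ found so far, and stop when $c^\top\hat z\ge h^2\lceil\log_2L\rceil Z$.

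Each round adds at least $\gamma Z$ to $c^\top\hat z$, so there are $O_\varepsilon((1+\varepsilon)^{r/2}\log L)$ rounds. Each discards at most $r$ scenarios, so the union of the sets $S$ has the required size. The vectors $z$ are vertices of the sets $F(S)$, so all numbers keep polynomial length.

By (12), the price paid by $z$ is at most $c^\top z$. A round thus multiplies $\sum_au_a$ by at most $\exp\big(\theta c^\top z/((1-3\theta)Z)\big)$. A row that is never discarded has $0\le a^\top z\le1$ in every round, so its final weight is at least $(1+\theta)^{a^\top\hat z}$. Taking logarithms and using the stopping rule,

$$\theta(1-\theta)\,a^\top\hat z\le\ln L+\frac{\theta\,c^\top\hat z}{(1-3\theta)Z}\le\frac{\theta(1+\theta)}{1-3\theta}\cdot\frac{c^\top\hat z}{Z}.$$

Since $(1-\theta)(1-3\theta)\ge(1+\theta)(1-5\theta)$, the point $x=(1-5\theta)Z\hat z/c^\top\hat z$ satisfies all such rows. Its value is $(1-5\theta)Z$.

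*Choice of $Z$.* Property 4.2 gives $Z_0\in[\mathrm{OPT}/m,\mathrm{OPT}]$. We try all values $Z=Z_0(1+\theta)^p\le mZ_0$ with $p=0,1,\dots$, abandon a run if (12) is not reached, and keep the best result. The analysis of the main loop applies to every completed run. One value of $Z$ lies in $[\mathrm{OPT}/(1+\theta),\mathrm{OPT}]$, and it yields at least $(1-6\theta)\mathrm{OPT}$. $\square$

## 7 Hardness results

The lower bounds hold already for equiprobable scenarios with one row each. They concern separation for the quantile set, and the packing program

$$\max\{c^\top x:x\in[0,1]^m,\ Q_k(Ax)\le1\}. \tag{13}$$

We reduce from the following *gap problem*, with constants $\eta\in(0,1)$ and $\Delta$. The input is a 3-CNF formula with $\nu$ variables and $q$ clauses, in which every variable occurs in at least one and at most $\Delta$ clauses. It is promised to be either satisfiable or *$\eta$-far*, meaning that every assignment violates at least $\eta q$ clauses, and we must decide which.

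For suitable constants this problem is NP-hard [14, 15]. Gap-ETH [16, 17] states that, for suitable constants and some $\delta>0$, it cannot be solved in time $O(2^{\delta\nu})$. The hypothesis is usually stated for $O(\nu)$ clauses; the bound on occurrences then follows from the linear-size reduction of [15].

**Theorem 7.1.** Assume Gap-ETH. There is a constant $\kappa>0$ with the following property. For all fixed integers $t\ge1$ and $k$ with $r=k-1\ge t/\kappa$, no algorithm running in time $O(N^t)$ approximates (13), or separates for the quantile set, within a factor $2^{\kappa r/t}$.

In particular, under Gap-ETH, the factor in Corollary 5.5 cannot be improved to $2^{o(r)}$.

When $k$ is large, the single-column solution takes over. Suppose that every column satisfies $Q_k(Ae_j)\ge1$, so that the bounds $x\le\mathbf 1$ in (13) are redundant. Taking all the rows in (6) gives $\sum_jQ_k(Ae_j)x_j\le n-k+1$, so the best of the points $e_j/Q_k(Ae_j)$ has factor $n-k+1$. This is essentially optimal as a function of $n$.

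**Theorem 7.2.** Fix $0<\varepsilon<1$, and let $k$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates (13), or separates for the quantile set, within a factor $n^{1-\varepsilon}$. This holds even if $Q_k(Ae_j)\ge1$ for all $j$.

Both proofs use the same construction. Grouping variables into a few large ones is a common device in parameterized inapproximability, see [18].

Split the $\nu\ge r$ variables into $r$ groups of sizes $\lfloor\nu/r\rfloor$ or $\lceil\nu/r\rceil$. A *test* is a set of groups, and it *contains* a clause if its groups include all the variables of the clause. Given a list of tests $T$ with weights $\omega_T$ summing to $1$, and an integer $M\ge1$, define an instance with $k=r+1$ as follows.

* There is a column $(T,\sigma)$, with objective coefficient $\omega_T$, for each assignment $\sigma$ of the groups of $T$ that satisfies all the clauses contained in $T$.
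* There is a *label row* for each group and each assignment of that group. Its entry is $M$ on the columns that give the group this assignment, and $0$ elsewhere.
* Each test has $k$ identical *capacity rows*, with entry $1$ on its columns and $0$ elsewhere.

The capacity rows ensure that $Q_k(Ae_j)\ge1$. Let $\eta'=\eta/(1+6\Delta)$. Let $\gamma_0$ be the maximum, over all sets $B$ of at least $\eta'q$ clauses, of the total weight of the tests that contain no clause of $B$.

**Property 7.3.** If the formula is satisfiable, (13) has a solution of value $1$. If it is $\eta$-far, then for every $\gamma\ge\gamma_0+m/M$,

$$c^\top x\le\gamma\,Q_k(Ax)\quad\text{for all }x\ge0. \tag{14}$$

*Proof.* Given a satisfying assignment, set to $1$ the column of each test that agrees with it. The value is $1$, and only the $r$ label rows of this assignment can exceed $1$.

Now let the formula be $\eta$-far. The capacity rows show that $Q_k(Ax)=0$ only for $x=0$, so by homogeneity we may assume $Q_k(Ax)=1$. At most $r$ rows exceed $1$. None of them is a capacity row, since these come in $r+1$ copies, so the variables of each test sum to at most $1$.

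Call a label *chosen* if its row exceeds $1$, and a column *supported* if all its labels are chosen. An unsupported column has $x_j\le1/M$, so these columns contribute at most $m/M$. It remains to show that the tests with a supported column have total weight at most $\gamma_0$.

Let $Y_0$ be the set of groups with no chosen label, and $Y_2$ the set of groups with at least two. There are $r$ groups and at most $r$ chosen labels, so $|Y_2|\le|Y_0|$. Form an assignment from the unique chosen labels, completed arbitrarily on $Y_0\cup Y_2$. Let $B$ consist of the clauses that meet $Y_0$, together with the clauses violated by this assignment that do not meet $Y_2$. A test containing a clause of $B$ has no supported column.

The groups of $Y_0$ hold at most $3|B|$ variables, because each of these variables occurs in a clause of $B$. Group sizes differ by a factor of at most $2$, so the groups of $Y_2$ hold at most $6|B|$ variables and meet at most $6\Delta|B|$ clauses. Every violated clause is in $B$ or meets $Y_2$. Hence $\eta q\le(1+6\Delta)|B|$, that is, $|B|\ge\eta'q$. $\square$

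**Property 7.4.** With $\gamma$ as in Property 7.3, an algorithm for (13) or for separation with factor $\rho<1/(2\gamma)$ decides the gap problem. The number and the length of the calls are bounded by a fixed polynomial in the length of the instance.

*Proof.* An algorithm for (13) returns a value above $\gamma$ exactly when the formula is satisfiable.

For separation, let $F$ be the quantile set and

$$K=\{x:(x,1)\in\operatorname{conv}F,\ c^\top x\ge1/2\}\subseteq[0,1]^m .$$

All points $(x,1)$ with $x\in[0,1/(mM)]^m$ belong to $F$. If the formula is satisfiable, averaging them with a solution of value $1$ shows that $K$ contains a cube of side $1/(2mM)$.

Run the central-cut ellipsoid method on $K$ [10, Theorem 3.2.1]. If every query is cut off, it certifies that $K$ has smaller volume than this cube, and both the number and the length of its queries are polynomial in $m+\log M$. At a query $\bar x$, we check $\bar x\ge0$ and $c^\top\bar x\ge1/2$, then call the separation algorithm on $(\bar x,1)$.

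If the formula is satisfiable, some call must assert (2). If it is $\eta$-far, such an assertion and (14) would give $1/(2\rho)\le\gamma$, so no call does. $\square$

*Proof of Theorem 7.1.* For an integer $\ell\ge1$, draw $\ell$ clauses independently and uniformly, and take as a test the groups that they meet. Let $\omega_T$ be the probability of obtaining $T$. Then $\gamma_0\le(1-\eta')^\ell$. Since $\eta'\le1/2$, with $M=2^\ell m$ we can take $\gamma=2(1-\eta')^\ell$.

For fixed $r$ and $\ell$, there are at most $2^r$ tests, $O(2^{3\ell\nu/r})$ columns and $O(2^{\nu/r})$ rows. The length of the instance and the time to build it are $O(2^{5\ell\nu/r})$. By Property 7.4, an algorithm with running time $O(N^t)$ and factor below $1/(2\gamma)$ solves the gap problem in time $O(2^{5at\ell\nu/r})$, for an absolute constant $a$.

Set $\kappa=\eta'\delta/(20a)$, $u=\kappa r/t\ge1$ and

$$\ell=\Big\lfloor\frac{\delta r}{5at}\Big\rfloor=\Big\lfloor\frac{4u}{\eta'}\Big\rfloor\ge\frac{3u}{\eta'} .$$

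The running time is then $O(2^{\delta\nu})$, while $1/(2\gamma)\ge e^{\eta'\ell}/4\ge e^{3u}/4>2^u$. An algorithm with factor $2^u$ would therefore contradict Gap-ETH. $\square$

*Proof of Theorem 7.2.* We use the following consequence of Zuckerman's linear-degree extractors [19]. For all constants $\zeta,\eta''\in(0,1)$ and large $u$, there is a polynomial-time map $E:\{0,1\}^u\times\{1,\dots,D\}\to\{0,1\}^w$, with $D=O(u)$ and $w\ge\zeta u/2$, such that every set of at least $2^{\zeta u}$ strings reaches at least a fraction $1-\eta''$ of $\{0,1\}^w$.

Take $\zeta=\varepsilon/3$, $\eta''=\eta'/3$, $u=\lceil(2/\zeta)\log_2(3q)\rceil$ and $U=2^u$. Then $\nu\le3q\le U^{\zeta/2}\le2^w$. Read each output of $E$ as a clause number modulo $q$. A set of at least $\eta'q$ clauses corresponds to at least a fraction $\eta'/2$ of the outputs.

Let $r=\nu$, so that each group is a single variable. Each of the $U$ strings defines a test of weight $1/U$, made of the variables of its $D$ clauses. As $D=O(\log q)$, the instance has polynomial size. By the property of $E$, fewer than $U^\zeta$ tests can avoid a set of at least $\eta'q$ clauses. With $M=mU$ we can thus take $\gamma=2U^{\zeta-1}$.

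The number of rows is $n=2\nu+(\nu+1)U\le4U^{1+\zeta}$. For large formulas,

$$n^{1-\varepsilon}\le4U^{1-2\zeta}<U^{1-\zeta}/4=1/(2\gamma),$$

and Property 7.4 applies. $\square$

## 8 Further work

Our results are worst-case statements, and we have not tested the method numerically. On the largest challenge instances, with $k=30$ and $n=600$, the factor $\rho_t$ exceeds $n$ for every practical value of $t$. Ranking scenarios by their dual shares may nonetheless be worth trying as a heuristic.

The inequalities (7) remain valid when $x$ is binary, but our guarantee compares them with the convex hull over the continuous box. It does not cover the smaller hull of the binary points, nor the optimum of the full maintenance problem with its assignment constraints.

Finally, the constants in the exponents of Theorems 5.1 and 7.1 are far apart, and we do not know whether the factor $\log L$ in Theorem 6.1 is necessary.

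## 9 Conclusion

In this paper, we asked how much of the convex hull of a quantile constraint with nonnegative risks and continuous variables can be reached efficiently. Quantile cuts lose an unbounded factor even for $k=2$. In contrast, a search guided by the dual multipliers of $t$ columns reaches the whole hull up to scaling $x$ by $2^{O(1+k/t)}$, in a running time of exponent $O(t)$. It approximates chance-constrained packing linear programs within the same factor. Under Gap-ETH, only the constants in these exponents can be improved.
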